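# Nearly Tight Bounds on Reducing the Number of Mixed Budgeted Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed uncertainty model evaluates a solution by a weighted sum of its worst-case costs over several uncertainty sets. For $N$ budgeted sets on $n$ items, the algorithm of Dokka, Goerigk and Roy solves $(n+1)^N$ nominal problems. It therefore matters whether fewer sets can describe nearly the same costs.

We study the factor that is lost in the worst case when a mixture of $N$ budgeted sets with non-negative data is replaced by $M<N$ freely chosen sets of the same kind, which must approximate the cost of every binary solution. For $M\le n$, this factor is
$$\min\Big\{\sqrt{n/M},\ \max\big\{N/M,\ \big(n(N/M)^{M-1}\big)^{1/(2M+1)}\big\}\Big\},$$
up to a constant factor if $M$ is fixed, and up to a factor $O(\log^{5/2}n)$ in general. In particular, two sets can be a factor $\Theta(n^{1/3})$ away from every single set. On the other hand, $M$ sets with one common budget approximate a mixture of any size within $O(\sqrt{n/M}\,\log^{5/2}n)$.

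**Keywords:** robust optimization; combinatorial optimization; budgeted uncertainty; mixed uncertainty sets; lower bounds

## 1 Introduction

We study problems
$$\min_{\boldsymbol x\in\mathcal X}\ \boldsymbol c\boldsymbol x \tag{P}$$
in which $\mathcal X\subseteq\{0,1\}^n$ is known, but the non-negative costs $\boldsymbol c$ are not. A common description of such costs is the budgeted set of Bertsimas and Sim [BS03],
$$\mathcal U=\Big\{\boldsymbol c:\ c_i=\underline c_i+d_iz_i,\ \sum_{i\in[n]}z_i\le\Gamma,\ \boldsymbol z\in\{0,1\}^n\Big\},$$
with $\underline{\boldsymbol c},\boldsymbol d\ge\boldsymbol 0$ and a positive integer budget $\Gamma$. Dokka, Goerigk and Roy [DGR18] proposed to use several sets $\mathcal U_1,\dots,\mathcal U_N$ at once, with weights $p_j\ge0$:
$$\min_{\boldsymbol x\in\mathcal X}\ \sum_{j\in[N]}p_j\max_{\boldsymbol c\in\mathcal U_j}\boldsymbol c\boldsymbol x. \tag{WRP}$$
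For budgeted sets, they showed that the objective is submodular and that $(n+1)^N$ nominal problems suffice. In experiments with other types of sets, they observed that a mixture can outperform each of its parts. This leaves open how much modeling power an additional set provides, and how far the exponent $N$ can be lowered by passing to a smaller mixture.

Questions of this kind have been studied for discrete scenarios. In [GK23], many scenarios are replaced by few, with a guarantee that does not depend on $\mathcal X$. In the recent paper [FGZ26], a discrete set is replaced by one budgeted set, and the loss is at most the number of scenarios.

The closest results for mixtures come from the approximation of set functions. Monotone submodular functions can be approximated by simple ones within $O(\sqrt n\log n)$ [GHIM09, DDS+13]. Sums can be sparsified by keeping and reweighting some of their terms, see [BDF+12] for coverage functions and [BCC+26] for submodular functions. In particular, the result on sums of norms in [JLLS23] reduces any mixture of budgeted sets to $n\operatorname{polylog}n$ sets at a constant loss. Merging these into $M$ groups loses about $n/M$. Such arguments thus lead to a factor of roughly $\min\{\sqrt n,\,n/M\}$.

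We determine the worst-case loss for all $n$, $N$ and $M\le n$, up to a polylogarithmic factor. For fixed $N>M$ it is $\Theta(n^{1/(2M+1)})$, so each additional set can add a polynomial factor of modeling power. For unbounded $N$ it is $\sqrt{n/M}$ up to logarithms. At $M=\sqrt n$, for example, this gives $n^{1/4}$ in place of $n^{1/2}$. The loss is measured on the objective values of all binary solutions. We make no claim about the best replacement for one particular set $\mathcal X$.

Section 2 states the main result, proves the lower bounds, and gives the upper bounds that follow from merging sets. Section 3 treats mixtures of arbitrary size by sampling and completes the proof. Section 4 lists some open questions.

## 2 Replacing a Mixture by a Smaller One

We identify a solution with its set of items $S\subseteq[n]$. We write $d(S)=\sum_{i\in S}d_i$ and
$$wc_\Gamma(d,S)=\max\{d(R):R\subseteq S,\ |R|\le\Gamma\}.$$
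After absorbing the weights $p_j$ into the data, the objective of (WRP) with $N$ budgeted sets has the form
$$f(S)=c(S)+\sum_{j\in[N]}wc_{\Gamma^j}(d^j,S),\qquad c,d^1,\dots,d^N\in\mathbb R^n_+ .$$
Let $\mathcal B_N$ be the class of these functions. A budget larger than $n$ can always be replaced by $n$.

We say that $g$ *approximates $f$ within* $\alpha\ge1$ if $g(S)\le f(S)\le\alpha g(S)$ for all $S\subseteq[n]$. This holds exactly when the two optimal values satisfy the same inequalities for every non-empty $\mathcal X$. A minimizer of $g$ is then an $\alpha$-approximate minimizer of $f$. Define
$$\sigma(n,N,M)=\sup_{f\in\mathcal B_N}\ \inf\{\alpha:\ \text{some }g\in\mathcal B_M\text{ approximates }f\text{ within }\alpha\}.$$
Throughout, we assume $n\ge2$, $1\le M\le n$ and $N>M$, and we set
$$\rho=\frac NM,\qquad \Lambda=\big(n\rho^{M-1}\big)^{1/(2M+1)},\qquad L=\lfloor\log_2n\rfloor+1 .$$

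**Theorem 1.** *Let $\Phi=\min\{\sqrt{n/M},\,\max\{\rho,\Lambda\}\}$. There is an absolute constant $C$ such that*
$$\frac{\Phi}{20}\ \le\ \sigma(n,N,M)\ \le\ \min\{8M,\ CL^{5/2}\}\cdot\Phi .$$

We will use that $wc_\Gamma(d,S)$ is monotone, positively homogeneous and subadditive in $d$. With $[y]_+=\max\{y,0\}$, we also have the following standard facts:
$$wc_{\Gamma'}(d,S)\le\max\{1,\Gamma'/\Gamma\}\cdot wc_\Gamma(d,S), \tag{1}$$
$$wc_\Gamma(d,S)=\max\Big\{\sum_{i\in S}d_iz_i:\ z\in[0,1]^n,\ \sum_iz_i\le\Gamma\Big\}=\min_{\pi\ge0}\Big\{\Gamma\pi+\sum_{i\in S}[d_i-\pi]_+\Big\}, \tag{2}$$
$$wc_\Gamma(d,S)=\int_0^\infty\min\big\{\Gamma,\ |\{i\in S:d_i>\tau\}|\big\}\,d\tau . \tag{3}$$
By (3), every function in $\mathcal B_N$ is monotone and submodular (see also [DGR18, Theorem 3]).

We begin with the lower bounds. For positive integers $k,t,a$, a *$(k,t,a)$-block* consists of $k$ disjoint parts with $at$ items each. Its cost function is
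$$f(S)=\sum_{\text{parts }P}\min\{|S\cap P|,t\},$$
which is a mixture of $k$ budgeted sets.

**Lemma 2.** *Let $g\in\mathcal B_M$ have budgets $\Gamma^1,\dots,\Gamma^M$ and satisfy $g\le f$ on all subsets of a $(k,t,a)$-block. Then the block contains a set $S$ with $f(S)=kt$ and*
$$g(S)\le\frac{kt}a+\sum_{j:\ \Gamma^j<at}\min\{\Gamma^j,t\}.$$

*Proof.* Write $g=c+\sum_jh_j$ with $h_j=wc_{\Gamma^j}(d^j,\cdot)$. Form $S$ by choosing a uniformly random $t$-subset of each part. Then $f(S)=kt$, and each item of the block is chosen with probability $1/a$. We claim that
$$\mathbb E\,h_j(S)\le\frac1a\sum_Ph_j(P)+\varepsilon_j, \tag{4}$$
where $\varepsilon_j=0$ if $\Gamma^j\ge at$, and $\varepsilon_j=\min\{\Gamma^j,t\}$ otherwise.

If $\Gamma^j\ge at$, then $h_j(P)=d^j(P)$ and $h_j(S)\le d^j(S)$, which gives (4).

Otherwise we use two estimates. First, $h_j(S)=h_j(R)$ for some $R\subseteq S$ with $|R|\le\Gamma^j$, so $h_j(S)\le f(R)\le\Gamma^j$. Second, let $\pi=t/\Gamma^j$. As $h_j(P)\le f(P)=t$, fewer than $\Gamma^j$ items of $P$ have $d^j_i>\pi$. Hence $\sum_{i\in P}[d^j_i-\pi]_+\le h_j(P)$, and (2) gives $\mathbb E\,h_j(S)\le t+\frac1a\sum_Ph_j(P)$. This proves (4).

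Summing (4) over $j$ and adding $\mathbb E\,c(S)=\frac1a\sum_Pc(P)$ yields
$$\mathbb E\,g(S)\le\frac1a\sum_Pg(P)+\sum_j\varepsilon_j\le\frac{kt}a+\sum_j\varepsilon_j .$$
Some outcome $S$ satisfies this bound. ∎

The lemma gives two obstructions. One block may have too many parts for $M$ sets. Alternatively, $M+1$ blocks may need budgets of $M+1$ different magnitudes.

**Theorem 3.**

*(a) We have $\sigma(n,N,M)\ge\frac14\min\{\rho,\sqrt{n/M}\}$.*

*(b) If $\Lambda\ge\rho$, then $\sigma(n,N,M)\ge\Lambda/20$.*

*Proof.* In both constructions, items outside the blocks have zero cost.

(a) Let $a=\lfloor\min\{\rho,\sqrt{n/M}\}\rfloor\ge1$, and take one $(aM,1,a)$-block. It uses $aM\le N$ sets and $a^2M\le n$ items. For any $g\in\mathcal B_M$ with $g\le f$, Lemma 2 gives a set with $f(S)=aM$ and $g(S)\le2M$. So $\sigma\ge a/2$, and the claim follows.

(b) As $\sigma\ge1$, we may assume $\Lambda\ge20$. Set
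$$a=\lfloor\Lambda/3\rfloor,\qquad k=\lfloor N/(M+1)\rfloor,\qquad r=\lceil a^2/k\rceil .$$
Then $a\ge\Lambda/4$ and $\rho/4\le k\le\rho\le\Lambda<a^2$, so $2\le r\le2a^2/k$. For $\ell=0,\dots,M$, take a $(k,t_\ell,a)$-block with $t_\ell=r^\ell$. The blocks are disjoint, and $f$ is the sum of their cost functions. This uses $(M+1)k\le N$ sets. The number of items is at most
$$2kar^M\le2^{M+1}a^{2M+1}k^{1-M}\le2^{3M-1}a^{2M+1}\rho^{1-M}\le(3a)^{2M+1}\rho^{1-M}\le n .$$

Let $g\in\mathcal B_M$ satisfy $g\le f$. Let $m_i$ be the number of its sets with a budget in $[at_{i-1},at_i)$, where $t_{-1}=0$. Choose the smallest $\ell$ with $m_0+\dots+m_\ell\le\ell$. It exists, since $\ell=M$ qualifies. For $i\le\ell$, minimality gives $m_0+\dots+m_{i-1}\ge i$, and therefore $m_i\le\ell-i$. Consequently,
$$\sum_{j:\ \Gamma^j<at_\ell}\Gamma^j\le\sum_{i\le\ell}(\ell-i)\,at_i\le at_\ell\sum_{s\ge1}\frac s{r^{s}}=\frac{at_\ell\,r}{(r-1)^2}\le\frac{4at_\ell}r\le\frac{4kt_\ell}a .$$
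Lemma 2, applied to block $\ell$, gives a set with $f(S)=kt_\ell$ and $g(S)\le5kt_\ell/a$. Hence $\sigma\ge a/5\ge\Lambda/20$. ∎

We now turn to upper bounds. The first tool merges several sets into one. For sets whose budget is raised, the loss from raising it and the loss from merging do not multiply.

**Lemma 4.** *Let $a\ge1$ and let $\Gamma$ be a positive integer. Suppose that $J\subseteq[N]$ satisfies $\Gamma\le a\Gamma^j$ for all $j\in J$ and $\sum_{j\in J}\max\{1,\Gamma^j/\Gamma\}\le a$. Set $e=\sum_{j\in J}\min\{1,\Gamma^j/\Gamma\}\,d^j$. Then $wc_\Gamma(e,\cdot)$ approximates $\sum_{j\in J}wc_{\Gamma^j}(d^j,\cdot)$ within $a$.*

*Proof.* Subadditivity and (1) give $wc_\Gamma(e,S)\le\sum_{j\in J}wc_{\Gamma^j}(d^j,S)$.

For the other direction, let $S_j\subseteq S$ attain $wc_{\Gamma^j}(d^j,S)$, and put $\zeta_j=\frac1a\max\{1,\Gamma/\Gamma^j\}\le1$. Let $z_i$ be the largest $\zeta_j$ with $i\in S_j$, or zero if there is none. Then
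$$\sum_iz_i\le\sum_{j\in J}\Gamma^j\zeta_j=\frac1a\sum_{j\in J}\max\{\Gamma^j,\Gamma\}\le\Gamma .$$
By (2),
$$wc_\Gamma(e,S)\ge\sum_{i\in S}e_iz_i\ge\sum_{j\in J}\min\{1,\Gamma^j/\Gamma\}\,\zeta_j\,d^j(S_j)=\frac1a\sum_{j\in J}d^j(S_j).\qquad∎$$

The second tool handles any number of sets with large budgets. It uses the following result of Fujishige [Fuj80]. If $f$ is monotone and submodular with $f(\emptyset)=0$, then the point $b$ of minimum Euclidean norm in its base polytope is non-negative and satisfies $b(S)\le f(S)$ for all $S$. Moreover, equality holds for every level set $\{i:b_i\le\theta\}$.

**Lemma 5.** *Let $f$ and $b$ be as above, and let $\hat d_i=f(\{i\})$. For all $S$ and all positive integers $\Gamma$,*
$$f(S)\le\sqrt{n/\Gamma}\ b(S)+\big(1+\sqrt{n/\Gamma}\big)\,wc_\Gamma(\hat d,S).$$

*Proof.* Write $\omega=wc_\Gamma(\hat d,S)$. For $\theta>0$, let $A=\{i:b_i\le\theta\}$. Then $f(A)=b(A)\le n\theta$ and $|S\setminus A|\le b(S)/\theta$. By monotonicity, submodularity and (1),
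$$f(S)\le f(A)+\hat d(S\setminus A)\le n\theta+\Big(1+\frac{b(S)}{\theta\Gamma}\Big)\omega .$$
The infimum over $\theta$ is $\omega+2\sqrt{n\,b(S)\,\omega/\Gamma}$, and $2\sqrt{b(S)\,\omega}\le b(S)+\omega$. ∎

**Theorem 6.**

*(a) We have $\sigma(n,N,M)\le4\sqrt n$.*

*(b) We have $\sigma(n,N,M)\le8M\max\{\rho,\Lambda\}$.*

*(c) If $M\ge2L$, then $\sigma(n,N,M)\le3\rho$.*

*Proof.* Let $f\in\mathcal B_N$.

(a) The function $g=\frac12\big(b+wc_1(\hat d,\cdot)\big)\in\mathcal B_1$ satisfies $g\le f$. Lemma 5 with $\Gamma=1$ gives $f\le2(1+\sqrt n)g\le4\sqrt n\,g$.

(b) Let $a=qN$ be the smallest multiple of $N$ with $a^{2M+1}\ge nN^{M-1}$. Then
$$2\le a\le N+(nN^{M-1})^{1/(2M+1)}\le2M\max\{\rho,\Lambda\}.$$
We use the budgets $\gamma_\ell=a(aq)^{\ell-1}$ for $\ell\in[M]$. Since $\gamma_1/a=1$ and $\gamma_{\ell+1}/a=q\gamma_\ell$, the sets
$$J_\ell=\{j:\ \gamma_\ell/a\le\Gamma^j<q\gamma_\ell\}\quad(\ell\in[M]),\qquad J^*=\{j:\ \Gamma^j\ge q\gamma_M\}$$
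partition $[N]$. As $Nq=a$, Lemma 4 applies to each $J_\ell$ with budget $\gamma_\ell$. Let $e^\ell$ be the resulting vector.

Next, apply Lemma 5 with $\Gamma=\gamma_M$ to $f^*=\sum_{j\in J^*}wc_{\Gamma^j}(d^j,\cdot)$. Here $\hat d=\sum_{j\in J^*}d^j$. All budgets in $J^*$ are at least $\gamma_M$, so $wc_{\gamma_M}(\hat d,\cdot)\le f^*$. Moreover, $\gamma_M=a^{2M-1}/N^{M-1}\ge n/a^2$, and hence
$$f^*\le a\,b+(a+1)\,wc_{\gamma_M}(\hat d,\cdot).$$
Define $g\in\mathcal B_M$ by
$$g=c+\tfrac12b+\sum_{\ell<M}wc_{\gamma_\ell}(e^\ell,\cdot)+wc_{\gamma_M}\big(e^M+\tfrac12\hat d,\ \cdot\big).$$
Subadditivity gives $g\le f$. The last term of $g$ dominates both $wc_{\gamma_M}(e^M,\cdot)$ and $\frac12wc_{\gamma_M}(\hat d,\cdot)$. Therefore $f\le(3a+2)g\le4ag$.

(c) Sort the budgets into the $L$ classes $[2^{s-1},2^s)$, $s\in[L]$, as is common in ordered optimization (see, e.g., [CS19]). Split each class into as few groups of size at most $a=\lceil2\rho\rceil$ as possible. There are at most $N/a+L\le M$ groups. Lemma 4 applies to each of them with $\Gamma=2^s$, and $a\le3\rho$. ∎

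## 3 Mixtures of Arbitrary Size

It remains to prove an upper bound of about $\sqrt{n/M}$ that does not depend on $N$. We work with *coverage functions*
$$h(S)=\sum_{u:\ T_u\cap S\ne\emptyset}w_u,$$
given by finitely many sets $T_u\subseteq[n]$ with weights $w_u>0$. The following reduction is standard (compare [DDS+13, Theorem 1.3]).

**Lemma 7.** *Every $f\in\mathcal B_N$ is approximated within $2$ by a coverage function.*

*Proof.* Linear functions are coverage functions. By (3), it suffices to treat $\min\{|S\cap T|,\Gamma\}$ for a set $T$. Let $R$ contain each item of $T$ independently with probability $1/\Gamma$. Then
$$\Gamma\cdot\Pr[R\cap S\ne\emptyset]=\Gamma\big(1-(1-1/\Gamma)^{|S\cap T|}\big)$$
is a coverage function of $S$. It lies between $1-1/e$ and $1$ times $\min\{|S\cap T|,\Gamma\}$. ∎

Submodularity alone cannot give the bound we want. Some monotone submodular functions are a factor $\Omega(n^{1/3}/\log^2n)$ away from every coverage function [BH11, DDS+13], and hence from every mixture of budgeted sets.

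Our plan is to sample about $n/a$ of the sets $T_u$, and then to merge them in groups of $a$. Each step can lose a factor $a$ on its own. We show that the factor is lost only once if the merged sets receive budget $a$. For this, the sample must remain a lower bound on $h$ even when each sampled set is counted up to $a$ times.

### 3.1 Sampling a Regular Function

We first treat functions in which every item has a large value compared to the sizes of the sets. To control all $S$ at once, we describe each of them by a small fingerprint and a container, following an idea of Kleitman and Winston [KW82].

**Lemma 8.** *Let $h$ be a coverage function with $W=\sum_uw_u$ and $I=\bigcup_uT_u$. Let $D,y>0$ be such that $|T_u|\le D$ for all $u$ and $h(\{i\})\ge Dy$ for all $i\in I$. For every positive integer $a$, there are a vector $c\in\mathbb R^n_+$, a number $v>0$ and a multiset $Q$ of at most $48LW/(ay)$ subsets of $[n]$ such that, for all $S$,*
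$$c(S)\le h(S),\qquad v\sum_{T\in Q}\min\{|T\cap S|,a\}\le h(S), \tag{5}$$
$$h(S)\le12a\,\big(c(S)+v\cdot|\{T\in Q:T\cap S\ne\emptyset\}|\big). \tag{6}$$

*Proof.* Double counting gives
$$h(S)\le\sum_{i\in S}h(\{i\})=\sum_uw_u|T_u\cap S|\le D\,h(S). \tag{7}$$
If $D<2a$, we can therefore take $Q=\emptyset$, $v=1$ and $c_i=h(\{i\})/D$.

Assume $D\ge2a$, and scale the weights so that $y=1$. Let $c$ be the indicator vector of $I$. By (7), $c(S)\le h(S)$. All members of $Q$ will be among the $T_u$, so it suffices to consider non-empty sets $S\subseteq I$.

Write $h(i\mid F)=h(F\cup\{i\})-h(F)$. Call a non-empty set $F\subseteq I$ a *fingerprint* if $h(F)\ge a|F|$, and define its *container*
$$K(F)=\{i\in I:\ h(i\mid F)<a\}.$$
Given $S$, start with $F=\emptyset$ and add items $i\in S$ with $h(i\mid F)\ge a$ for as long as possible. At least one item is added, since $h(\{i\})\ge D$. We end with a fingerprint $F$ that satisfies
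$$F\subseteq S\subseteq K(F),\qquad h(F)\le h(S)\le h(F)+a|S|. \tag{8}$$

Containers are small. For $i\in K(F)$, the sets $T_u$ that contain $i$ and meet $F$ have total weight $h(\{i\})-h(i\mid F)\ge D-a\ge D/2$. Summing over $i\in K(F)$ counts each set that meets $F$ at most $D$ times. Hence
$$|K(F)|\le2h(F). \tag{9}$$

Let $\lambda=24L/a$. Put $\nu_u$ copies of $T_u$ into $Q$, where the $\nu_u$ are independent Poisson variables with means $\lambda w_u$. For each fingerprint $F$, set $\mu_F=\lambda h(F)$ and
$$Y_F=\sum_{u:\ T_u\cap F\ne\emptyset}\nu_u,\qquad Z_F=\sum_u\nu_u\,\frac{\min\{|T_u\cap K(F)|,a\}}a .$$
Then $\mathbb E\,Y_F=\mu_F$. To bound $\mathbb E\,Z_F$, we estimate the minimum by $a$ if $T_u$ meets $F$, and by $|T_u\cap K(F)|$ otherwise. With (9), this gives
$$\mathbb E\,Z_F\le\lambda\Big(h(F)+\frac1a\sum_{i\in K(F)}h(i\mid F)\Big)\le\lambda\big(h(F)+|K(F)|\big)\le3\mu_F .$$

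If $Z$ is a combination of independent Poisson variables with coefficients in $[0,1]$, then convexity gives $\mathbb E\,e^{sZ}\le\exp((e^s-1)\,\mathbb EZ)$ for all real $s$. Using $s=-1$ and $s=1$, we obtain
$$\Pr[Y_F\le\mu_F/2]\le e^{(1/e-1/2)\mu_F}\le e^{-\mu_F/8},\qquad \Pr[Z_F\ge6\mu_F]\le e^{(3e-9)\mu_F}\le e^{-\mu_F/8}.$$
As $\mu_F\ge24L|F|$, both probabilities are at most $n^{-4|F|}$. The probability that one of these events occurs for some fingerprint is thus at most $2\sum_{k\ge1}n^{-3k}\le2/7$. By Markov's inequality, $|Q|$ exceeds $2\lambda W=48LW/a$ with probability at most $1/2$. We fix a sample for which none of this happens.

Let $v=1/(144L)$, and let $F$ be the fingerprint of $S$ from (8). Then
$$v\sum_{T\in Q}\min\{|T\cap S|,a\}\le vaZ_F\le6va\mu_F=h(F)\le h(S),$$
which completes (5). Finally, $S$ meets at least $Y_F$ members of $Q$, and $12avY_F\ge6av\mu_F=h(F)$. Together with (8) and $c(S)=|S|$, this gives (6). ∎

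### 3.2 Results

We now split an arbitrary coverage function into regular pieces, sample each piece, and merge the samples.

**Theorem 9.** *Let $a=\big\lceil\sqrt{192L^3n/M}\,\big\rceil$. For any $N$, every function in $\mathcal B_N$ is approximated within*
$$24a(2L+9)=O\big(L^{5/2}\sqrt{n/M}\big)$$
*by a mixture of $M$ budgeted sets that all have budget $a$.*

*Proof.* By Lemma 7, it suffices to approximate a coverage function $h\not\equiv0$ within $12a(2L+9)$.

*Decomposition.* Call a pair $(u,i)$ with $i\in T_u$ an *incidence*. We remove incidences in stages. The *load* of item $i$ is the sum of $w_u$ over its remaining incidences, which is initially $h(\{i\})$.

The stages are indexed by consecutive integer powers of two $\varphi$, in decreasing order, starting with some $\varphi\ge\max_ih(\{i\})$. Item $i$ is *active* in stage $\varphi$ if $0<h(\{i\})\le n\varphi$. We stop when no item is active. We maintain that active items have load at most $2\varphi$ at the start of stage $\varphi$, and at most $\varphi$ at its end.

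In stage $\varphi$, let $I_\varphi$ be the set of active items with load larger than $\varphi$. Let $T^\varphi_u$ consist of those $i\in I_\varphi$ for which $(u,i)$ remains. For $s\in[L]$, define
$$U_s=\{u:\ 2^{s-1}\le|T_u^\varphi|<2^s\},\qquad I_{\varphi,s}=\Big\{i\in I_\varphi:\sum_{u\in U_s:\ i\in T_u^\varphi}w_u\ge\frac\varphi L\Big\}.$$
The *piece* $h_{\varphi,s}$ is the coverage function with sets $T_u^\varphi\cap I_{\varphi,s}$ and weights $w_u$, for $u\in U_s$. We remove the incidences of all $L$ pieces. An item of $I_\varphi$ keeps a load of less than $\varphi/L$ from each class $U_s$. Its total load is therefore less than $\varphi$, as required.

*Comparison with $h$.* In the last stage in which $i$ is active, we have $\varphi<2h(\{i\})/n$. So the final load of $i$ is at most $2c^0_i$, where $c_i^0=h(\{i\})/n$. Note that $c^0(S)\le h(S)$. Every incidence either remains or belongs to a piece, and hence
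$$h(S)\le2c^0(S)+\sum_{\varphi,s}h_{\varphi,s}(S). \tag{10}$$

For fixed $\varphi$, the classes $U_s$ are disjoint and the loads in $I_\varphi$ are at most $2\varphi$. Thus $\sum_sh_{\varphi,s}(S)\le\min\{h(S),2n\varphi\}$. This sum is zero if $\varphi\ge h(S)$, because then $S\cap I_\varphi=\emptyset$. At most $L$ stages lie in $[h(S)/n,\,h(S))$, and the stages below this range contribute at most $4h(S)$ in total. Therefore
$$\sum_{\varphi,s}h_{\varphi,s}(S)\le(L+4)\,h(S). \tag{11}$$

*Sampling.* Apply Lemma 8 to each non-zero piece $h_{\varphi,s}$, with $D=2^s$ and $y=y_{\varphi,s}=\varphi/(2^sL)$. Let $W_{\varphi,s}$ be the total weight of $U_s$ in stage $\varphi$. Then
$$\sum_s\frac{W_{\varphi,s}}{y_{\varphi,s}}=\frac L\varphi\sum_s2^sW_{\varphi,s}\le\frac{2L}\varphi\sum_uw_u|T_u^\varphi|\le4L\,|I_\varphi| .$$
An item $i\in I_\varphi$ satisfies $h(\{i\})/n\le\varphi<h(\{i\})$, so $\sum_\varphi|I_\varphi|\le Ln$. The total number of sampled sets is therefore at most
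$$\frac{48L}a\cdot4L\cdot Ln\le aM .$$
Let $c^{\varphi,s}$ be the vectors given by the lemma. For a sampled set $T$, let $v_T$ be the number $v$ of its piece.

*Merging.* Distribute all sampled sets arbitrarily into groups $Q_1,\dots,Q_M$ of size at most $a$. Define $d^j_i=\sum_{T\in Q_j:\,i\in T}v_T$, so that $d^j(R)=\sum_{T\in Q_j}v_T|T\cap R|$. Then
$$\sum_{T\in Q_j:\ T\cap S\ne\emptyset}v_T\ \le\ wc_a(d^j,S)\ \le\ \sum_{T\in Q_j}v_T\min\{|T\cap S|,a\}. \tag{12}$$
For the left inequality, choose one item of $T\cap S$ for each $T\in Q_j$ that meets $S$, which takes at most $a$ items. The right inequality holds because $|T\cap R|\le\min\{|T\cap S|,a\}$ whenever $R\subseteq S$ and $|R|\le a$.

Now let
$$g=c^0+\sum_{\varphi,s}c^{\varphi,s}+\sum_{j\in[M]}wc_a(d^j,\cdot).$$
By (5), (11) and (12), we have $g\le h+2\sum_{\varphi,s}h_{\varphi,s}\le(2L+9)h$. By (6), (10) and (12), we have $h\le12a\,g$. Hence $g/(2L+9)$ approximates $h$ within $12a(2L+9)$. ∎

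*Proof of Theorem 1.* The lower bound follows from Theorem 3(a) if $\Lambda<\rho$, and from Theorem 3(b) otherwise. Theorem 6(a) and (b) give $\sigma\le8M\Phi$.

It remains to show $\sigma=O(L^{5/2}\Phi)$. If $\Phi=\sqrt{n/M}$, this is Theorem 9. Otherwise $\Phi=\max\{\rho,\Lambda\}$. In that case, Theorem 6(c) gives $\sigma\le3\Phi$ if $M\ge2L$, while $\sigma\le8M\Phi\le16L\Phi$ if $M<2L$. ∎

For constant $M$, the enumeration algorithm of [DGR18] needs polynomially many nominal problems. Comparing the terms of $\Phi$ shows that there are three ranges.

**Corollary 10.** *For fixed $M$ and all $N>M$,*
$$\sigma(n,N,M)=\begin{cases}\Theta\big((nN^{M-1})^{1/(2M+1)}\big)&\text{if }N\le n^{1/(M+2)},\\[2pt] \Theta(N)&\text{if }n^{1/(M+2)}\le N\le\sqrt n,\\[2pt] \Theta(\sqrt n)&\text{if }N\ge\sqrt n .\end{cases}$$

The case $M=1$ compares mixtures with the classic model. Two sets can already be a factor $\Theta(n^{1/3})$ away from every single budgeted set. Mixing up to $n^{1/3}$ sets does not increase the order of this gap.

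Finally, solving Theorems 3(a) and 9 for $M$ gives the number of sets that a prescribed accuracy requires.

**Corollary 11.** *There is an absolute constant $C$ such that the following holds for $\alpha\ge CL^{5/2}$. Every mixture of budgeted sets on $n$ items is approximated within $\alpha$ by $\lceil C^2L^5n/\alpha^2\rceil$ budgeted sets, and some mixtures require at least $n/(16\alpha^2)$.*

## 4 Conclusion

We have determined how well $M$ budgeted sets can reproduce the costs of a mixture of $N$ such sets, up to a constant factor for fixed $M$ and up to a factor $O(\log^{5/2}n)$ in general. For constant $N$, the exponent of the enumeration algorithm cannot be lowered by changing the model without a polynomial distortion of costs in the worst case. Large mixtures, in contrast, can be reduced to about $n/\alpha^2$ sets at a loss of $\alpha$, up to logarithmic factors.

We do not know whether the logarithmic factor in Theorem 9 is needed. That theorem is an existence result, and we have not analyzed the running time of its construction. It would also be useful to know how much can be saved when the smaller mixture only has to produce a good solution for a given set $\mathcal X$, and what the corresponding bounds are when ellipsoidal or discrete sets take part in the mixture.
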